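# A Short Proof of the Central Limit Theorem for the Information Density of Jacobi MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu, Song, and Debbah established a central limit theorem for the information density of the Jacobi MIMO channel. It concerns equal-energy codewords at fixed noise power, when the blocklength $L$ and the numbers of transmit, receive, and available channels grow proportionally. Its error in the distribution function is $O(L^{-1/4})$. We give a short proof based on one integration by parts formula for unitarily invariant matrices and on Stein's lemma. No limit theorem or concentration inequality for random matrices is used. Under the same assumptions, the error improves to $O(L^{-1/2})$ in total variation, uniformly over equal-energy codewords. The accompanying capacity approximation and error probability bounds are also recovered.

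## I. Introduction

Multicore and multimode fibers carry several data streams at once. Their modes are strongly coupled and lose little power, so the transfer matrix is modeled as a random unitary matrix [2]. Exciting only some of the modes gives the Jacobi multiple-input multiple-output (MIMO) channel. Dar *et al.* [3] studied its ergodic capacity and outage probability, and Karadimitrakis *et al.* [4] analyzed its mutual information in large dimensions.

At finite blocklength, the error probability is governed by the distribution of the information density (ID) [5], [6]. Hoydis *et al.* [7] proved a central limit theorem (CLT) for the ID of large Rayleigh channels, and Zhang and Song [8] treated Rayleigh-product channels. Zhang *et al.* [1, Theorem 2] obtained the CLT for Jacobi channels, which is our subject. Their proof, the only one we know, represents the channel by two Gaussian matrices. It controls variances by the Poincaré–Nash inequality, solves an approximate differential equation for the characteristic function, and applies Esseen's inequality. Separate calculations are needed according to which end of the fiber has more excited modes.

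Statistics resembling individual terms of the ID have been studied by other means. Meckes and Meckes [9] applied Stein's method to linear functionals of unitarily invariant matrices. Lambert *et al.* [10] and Angst *et al.* [11] combined it with eigenvalue rigidity to treat linear statistics of $\beta$-ensembles. Berezin and Bufetov [12] obtained rates for Jacobi ensembles with fixed exponents by Riemann–Hilbert analysis.

We follow the Stein approach of [9]–[11], allowing a remainder as in [11]. Differentiating Haar invariance to obtain resolvent equations is a technique of Pastur and Vasilchuk [13]. Obtaining concentration from a Stein-type identity is in the spirit of Chatterjee [14]. Splitting the ID and treating the noise first follows [7] and [1].

*Challenges:* The ID has a log-determinant term, a codeword term, and a noise term, and all three depend on the channel. Moreover, the variance of the codeword term may grow with the dimension. Separate CLTs for the three terms therefore do not suffice.

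*Contributions:* We work at fixed noise power in the proportional regime of Assumption A below.

(i) We derive an exact quadratic identity for the resolvent trace. One factor of the quadratic is bounded below for every channel realization. Hence the identity proves its own concentration estimate, and the capacity approximation follows.

(ii) We prove the CLT for equal-energy codewords, with error $O(L^{-1/2})$ in total variation. The formula behind (i) also handles the codeword term and its dependence on the log-determinant. The argument needs no Gaussian representation of the channel, Poincaré inequality, characteristic function, or distinction of cases.

(iii) We deduce the error probability bounds of [1, Theorem 3] at finite blocklength.

*Paper Outline:* Section II describes the model, Section III states the results, and Section IV concludes. Appendices A and B prove the capacity approximation and the CLT. Appendix C proves the coding bounds, and Appendix D collects the algebra of the constants.

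*Notations:* We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $[\mathbf Y,\mathbf T]=\mathbf{YT}-\mathbf{TY}$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The gradient of a scalar function of a Hermitian matrix is defined by $\mathrm df=\operatorname{Tr}(\nabla f\,\mathrm d\mathbf Y)$. Total variation distance is $d_{\rm TV}$, and $\Phi$ is the standard normal distribution function. The constant $K$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $\sigma^2$ and $\varepsilon$ of Assumption A. Finally, $X=O_2(x)$ means $\|X\|_2\le Kx$.

## II. System Model and Problem Formulation

### A. System Model

The fiber has $n$ channels, of which $M$ are excited at the transmitter and $N$ at the receiver. Let $\mathbf H$ be the upper left $N\times M$ block of an $n\times n$ Haar unitary matrix $\mathbf U$. A codeword $\mathbf S\in\mathbb C^{M\times L}$ is received as
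$$\mathbf R=\mathbf{HS}+\sigma\mathbf W,\tag{1}$$
where $\mathbf W$ has independent $\mathcal{CN}(0,1)$ entries and is independent of $\mathbf H$. Only the receiver knows $\mathbf H$. Put
$$a=N/n,\qquad b=M/n,\qquad \beta=L/M,\qquad z=\sigma^2.$$
The ratios $a,b$ are called $y_1,y_2$ in [1].

### B. Optimal Average Error Probability

A codeword is admissible if $\|\mathbf S\|_F^2\le ML$, and $\mathcal S_=$ denotes the set where equality holds. Let $\mathrm P_{\rm e}^{(L)}(R)$ be the infimum of the average error probability over codes with at least $e^{MLR}$ admissible codewords.

### C. Information Density

With $\mathbf Q=(\mathbf{HH}^H+z\mathbf I)^{-1}$, the ID is
$$I(\mathbf S)=C(z)+\frac{\operatorname{Tr}(\mathbf{QRR}^H)-\operatorname{Tr}(\mathbf{WW}^H)}{ML},\qquad C(z)=\frac1M\log\det\Big(\mathbf I+\frac{\mathbf{HH}^H}{z}\Big).\tag{2}$$
We seek its distribution for $\mathbf S\in\mathcal S_=$. The codeword enters through
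$$\mathbf C=\mathbf I_M-\mathbf{SS}^H/L,\qquad \gamma=\operatorname{Tr}(\mathbf C^2)/M.\tag{3}$$
Since $\mathbf I-\mathbf C$ is positive semidefinite with trace $M$,
$$\operatorname{Tr}\mathbf C=0,\qquad \gamma\le M,\qquad \gamma\le\|\mathbf C\|^2\le M\gamma.\tag{4}$$

## III. Main Results

**Assumption A.** The noise power $z>0$ is fixed. For some fixed $\varepsilon>0$, we have $a,b\in[\varepsilon,1-\varepsilon]$ and $\beta\in[\varepsilon,1/\varepsilon]$.

This covers the setting of [1], where the ratios stay away from zero and infinity and $M+N\le n$. We do not need $M+N\le n$.

For $\operatorname{Re}s>0$, define, with principal square roots,
$$\lambda_\pm=\big(\sqrt{a(1-b)}\pm\sqrt{b(1-a)}\big)^2,\quad \Delta(s)=\sqrt{s+\lambda_+}\sqrt{s+\lambda_-},\quad w(s)=\frac{a+b+s-\Delta(s)}{2(1+s)}.\tag{5}$$
Then $\operatorname{Re}\Delta(s)>0$ and $\Delta(s)^2=(a+b+s)^2-4ab(1+s)$. Consequently,
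$$F_s(x):=(a-x)(b-x)-sx(1-x)=(1+s)(x-w(s))^2-\Delta(s)(x-w(s)).\tag{6}$$
For real $s>0$ we have $\Delta(s)\ge s$. The smaller root $w(s)$ of $F_s$ lies in $(0,\min\{a,b\})$, because $F_s(0)>0>F_s(\min\{a,b\})$. When their argument is omitted, $w$, $w'$, and $\Delta$ are evaluated at $z$.

### A. Capacity Analysis

**Theorem 1.** *Under Assumption A, let*
$$\overline C(z)=\frac1b\Big[\log(1-w)-a\log\Big(1-\frac wa\Big)-b\log\Big(1-\frac wb\Big)\Big].\tag{7}$$
*Then $\mathbb E\,C(z)=\overline C(z)+O(M^{-2})$. Along any sequence of systems with strictly increasing $M$, $C(z)-\overline C(z)\to0$ almost surely.*

*Proof.* See Appendix A. ∎

### B. CLT for ID

**Theorem 2.** *Under Assumption A, let $\mathbf S\in\mathcal S_=$ and $\Xi=\beta V_1+V_2+\beta\gamma V_3$, where*
$$V_1=\log\frac{(\sqrt{z+\lambda_+}+\sqrt{z+\lambda_-})^2}{4\Delta},\qquad V_2=\frac{w-zw'}{b},\qquad V_3=\frac{w+zw'}{b}-\frac{w^2}{b^2}.\tag{8}$$
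*Then*
$$d_{\rm TV}\Big(\sqrt{ML/\Xi}\,\big(I(\mathbf S)-\overline C(z)\big),\ \mathcal N(0,1)\Big)\le K\,\frac{1+\min\{\|\mathbf C\|,\sqrt L\}}{L}.\tag{9}$$
*In particular, uniformly in $x\in\mathbb R$ and $\mathbf S\in\mathcal S_=$,*
$$\mathbb P\Big(\sqrt{ML/\Xi}\,\big(I(\mathbf S)-\overline C(z)\big)\le x\Big)=\Phi(x)+O(L^{-1/2}).$$

*Proof.* See Appendix B. ∎

**Remark 1 (Comparison with the earlier CLT).** In [1], each of $\overline C$, $V_2$, and $V_3$ has one expression for $N\le M$ and another for $N>M$. Appendix D shows that both agree with (7) and (8). Thus Theorem 2 contains [1, Theorem 2]. By conditioning, its last assertion also holds for random codewords in $\mathcal S_=$ that are independent of $(\mathbf H,\mathbf W)$.

### C. Upper and Lower Bounds for Error Probability

**Theorem 3.** *Under Assumption A, let $R=\overline C(z)+r/\sqrt{ML}$, $\Xi_-=\beta V_1+V_2$, and $\Xi_+=\Xi_-+V_3$. For every real $r$,*
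$$\Phi\Big(\frac{\min\{r,0\}}{\sqrt{\Xi_-}}\Big)-\frac K{\sqrt L}\ \le\ \mathrm P_{\rm e}^{(L)}(R)\ \le\ \Phi\Big(\frac r{\sqrt{\Xi_+}}\Big)+\frac K{\sqrt L}.\tag{10}$$

*Proof.* See Appendix C. ∎

**Remark 2 (Energy constraint).** Letting $L\to\infty$ with fixed ratios gives [1, Theorem 3]. That paper passes to equal-energy codewords by appending a symbol. We rescale the codewords instead, since an extra channel use carries about $M\overline C(z)$ nats, which is of the same order as $\sqrt{ML}$.

## IV. Conclusion

At fixed noise power and proportional dimensions, the CLT for the ID of equal-energy codewords follows from the unitary invariance of the fiber and Stein's lemma. One formula supplies the mean, the channel's contribution to the variance, and the concentration estimates. It also improves the approximation error from $O(L^{-1/4})$ to $O(L^{-1/2})$.

## Appendix A: Proof of Theorem 1

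Call a bounded Hermitian random matrix *invariant* if its law is unchanged by unitary conjugation. All our estimates on the channel come from the following Schwinger–Dyson formula.

**Lemma 1.** *Let $\mathbf Y$ be invariant of size $m$. Let a scalar $f$ and an $m\times m$ matrix $\mathbf T$ be $C^1$ functions of $\mathbf Y$ near its support, with $\mathrm d\mathbf T=\mathbf T_1(\mathrm d\mathbf Y)\mathbf T_2$. Then*
$$\mathbb E\Big[f\Big(m\operatorname{Tr}(\mathbf{YT})-\operatorname{Tr}\mathbf Y\operatorname{Tr}\mathbf T-\operatorname{Tr}\mathbf T_1\operatorname{Tr}(\mathbf Y^2\mathbf T_2)+\operatorname{Tr}(\mathbf{YT}_1)\operatorname{Tr}(\mathbf{YT}_2)\Big)\Big]=\mathbb E\operatorname{Tr}\big(\mathbf Y[\mathbf Y,\nabla f]\mathbf T\big).\tag{11}$$

*Proof.* For a $C^1$ function $g$ and a skew-Hermitian $\mathbf J$, the expectation $\mathbb E\,g(e^{t\mathbf J}\mathbf Ye^{-t\mathbf J})$ is constant in $t$. Its derivative at zero is $\mathbb E\operatorname{Tr}(\mathbf J[\mathbf Y,\nabla g])$. Such $\mathbf J$ span all matrices over $\mathbb C$, so $[\mathbf Y,\nabla g]$ has mean zero.

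Apply this to $Y_{ik}g$, using $\nabla Y_{ik}=\mathbf e_k\mathbf e_i^T$. Taking the $(k,j)$ entry and summing over $k$ gives
$$\mathbb E\big[(mY_{ij}-\delta_{ij}\operatorname{Tr}\mathbf Y)\,g\big]=\mathbb E\big(\mathbf Y[\mathbf Y,\nabla g]\big)_{ij}.$$
Now put $g=fT_{ji}$, use $\nabla T_{ji}=\mathbf T_2\mathbf e_i\mathbf e_j^T\mathbf T_1$, and sum over $i,j$. ∎

### Step 1: The resolvent trace

Put $\mathbf A=\mathbf H^H\mathbf H$, so that $0\le\mathbf A\le\mathbf I$. Define
$$\mathbf G_s=(\mathbf A+s\mathbf I)^{-1},\qquad \widehat w(s)=\frac1n\operatorname{Tr}(\mathbf{AG}_s)=b-\frac sn\operatorname{Tr}\mathbf G_s,\qquad e(s)=\widehat w(s)-w(s).$$

**Lemma 2.** *For $\operatorname{Re}s>0$ and every $C^1$ function $f$ of $\mathbf A$,*
$$n^2\,\mathbb E\big[f\,e(s)\big(\Delta(s)-(1+s)e(s)\big)\big]=s\,\mathbb E\operatorname{Tr}\big(\mathbf A(\mathbf I-\mathbf A)\mathbf G_s\nabla f\big).\tag{12}$$
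*For real $s>0$,*
$$\|e(s)\|_2\le\frac1{ns},\qquad \|e'(s)\|_2\le\frac4{ns^2}.\tag{13}$$

*Proof.* The projection $\mathbf P=\mathbf U^H(\mathbf I_N\oplus\mathbf 0)\mathbf U$ is invariant, and its upper left $M\times M$ block is $\mathbf A$. Apply Lemma 1 with $\mathbf Y=\mathbf P$ and $\mathbf T=\mathbf T_2=-\mathbf T_1=\mathbf G_s\oplus\mathbf 0$. We have
$$\mathbf P^2=\mathbf P,\qquad \operatorname{Tr}\mathbf P=na,\qquad \operatorname{Tr}(\mathbf{PT})=n\widehat w(s),\qquad \operatorname{Tr}\mathbf T=n(b-\widehat w(s))/s.$$
Hence the factor multiplying $f$ in (11) is $-n^2F_s(\widehat w(s))/s$. Both $\nabla f$ and $\mathbf T$ are supported on the upper left block, so the trace on the right is $\operatorname{Tr}(\mathbf A(\nabla f)(\mathbf I-\mathbf A)\mathbf G_s)$. By (6), this proves (12).

The matrix $\mathbf A$ has at most $\min\{M,N\}$ nonzero eigenvalues $\lambda$, and each satisfies
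$$\operatorname{Re}\frac{(1+s)\lambda}{\lambda+s}=1-(1-\lambda)\operatorname{Re}\frac s{\lambda+s}\le1.$$
Thus, for every channel realization,
$$\operatorname{Re}\big(\Delta(s)-(1+s)e(s)\big)=\operatorname{Re}\Big(\frac{s+\Delta(s)}2+\frac{a+b}2-(1+s)\widehat w(s)\Big)\ge\frac{\operatorname{Re}s}2.$$
In (12), choose $f=\overline{e(s)}$, whose gradient is $\bar s\,\mathbf G_{\bar s}^2/n$. Since $\|\mathbf G_s\|\le1/|s|$, the right side has modulus at most $1/(4|s|)$. Taking real parts gives $\|e(s)\|_2\le1/(n\operatorname{Re}s)$. For real $s$, Cauchy's formula on the circle of radius $s/2$ about $s$ then bounds $\|e'(s)\|_2$. ∎

### Step 2: The log-determinant

Logarithmic differentiation of $(a-w)(b-w)=zw(1-w)$ gives
$$w'\Big(\frac1{a-w}+\frac1{b-w}+\frac1w-\frac1{1-w}\Big)=-\frac1z.$$
The derivative of $b\overline C(z)$ is $w$ times the left side, hence equals $-w/z$. Also $w\to0$ as $z\to\infty$. Therefore $b\overline C(z)=\int_z^\infty w(s)\,\mathrm ds/s$. Integrating for each eigenvalue shows that $bC(z)=\int_z^\infty\widehat w(s)\,\mathrm ds/s$, so
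$$X_1:=M\big(C(z)-\overline C(z)\big)=n\int_z^\infty e(s)\,\frac{\mathrm ds}s.$$
Divide (12) by $ns\Delta(s)$ and integrate over $s\ge z$. This yields
$$\mathbb E[(X_1-\rho)f]=\frac1n\mathbb E\operatorname{Tr}\big(h(\mathbf A)\nabla f\big),\tag{14}$$
where
$$h(x)=\int_z^\infty\frac{x(1-x)}{(x+s)\Delta(s)}\,\mathrm ds,\qquad \rho=n\int_z^\infty\frac{(1+s)e(s)^2}{s\Delta(s)}\,\mathrm ds.$$
By (13) and $\Delta(s)\ge s$, Fubini's theorem applies, and
$$0\le h\le\frac1{4z}\ \text{ on }[0,1],\qquad \mathbb E|\rho|\le\frac Kn,\qquad \|X_1\|_2\le\frac1z.\tag{15}$$
Taking $f=1$ in (14) gives $\mathbb EX_1=O(1/n)$, which is the first claim. The second follows because $\mathbb E|C(z)-\overline C(z)|^2\le(zM)^{-2}$ is summable in $M$. ∎

## Appendix B: Proof of Theorem 2

We use Stein's lemma [15, Theorem 3.3.1] in rescaled form. For an integrable real $X$ and $v>0$,
$$d_{\rm TV}(X,\mathcal N(0,v))\le\sup_\phi\big|\mathbb E[v\phi'(X)-X\phi(X)]\big|,$$
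where $\phi$ ranges over $C^1$ functions with $|\phi|\le2/\sqrt v$ and $|\phi'|\le2/v$. Hence, if $\mathbb E[(X-\rho)\phi(X)]=\mathbb E[\tau\phi'(X)]$ for all such $\phi$, then
$$d_{\rm TV}(X,\mathcal N(0,v))\le\frac2v\,\mathbb E|\tau-v|+\frac2{\sqrt v}\,\mathbb E|\rho|.\tag{16}$$

Traces involving the codeword are controlled by another use of Lemma 1.

**Lemma 3.** *Let $\mathbf Y$ be invariant of size $M$, with $\|\mathbf Y\|\le1$. Let $\mathbf C$ be any deterministic traceless Hermitian matrix, and put $\gamma=\operatorname{Tr}(\mathbf C^2)/M$. Then $\|\operatorname{Tr}(\mathbf{YC})\|_2^2\le2\gamma$. If also $\operatorname{Tr}\mathbf Y=0$, then $\|\operatorname{Tr}(\mathbf{YCYC})\|_2^2\le6\gamma\|\mathbf C\|^2$.*

*Proof.* For Hermitian $\mathbf T$, we have $\operatorname{Tr}(\mathbf Y[\mathbf Y,\mathbf T]\mathbf T)\le2\operatorname{Tr}\mathbf T^2$. The first claim is then (11) with $\mathbf T=\mathbf C$, $\mathbf T_1=\mathbf T_2=\mathbf 0$, and $f=\operatorname{Tr}(\mathbf{YC})$.

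For the second, take $\mathbf T=\mathbf{CYC}$, $\mathbf T_1=\mathbf T_2=\mathbf C$, and $f=\operatorname{Tr}(\mathbf{YT})$. Then $\nabla f=2\mathbf T$ and $|f|\le M\gamma$, so (11) gives
$$M\,\mathbb Ef^2\le4\,\mathbb E\operatorname{Tr}\mathbf T^2-\mathbb E\big[f\,(\operatorname{Tr}\mathbf{YC})^2\big]\le4M\gamma\|\mathbf C\|^2+2M\gamma^2.$$
Since $\gamma\le\|\mathbf C\|^2$, the claim follows. ∎

Replacing $\mathbf U$ by $\mathbf U(\mathbf V\oplus\mathbf I)$, with $\mathbf V$ unitary of size $M$, shows that $\mathbf A$ is invariant. So is every function of $\mathbf A$, including
$$\mathbf B=\mathbf H^H\mathbf{QH}=\mathbf{AG}_z=\mathbf I-z\mathbf G_z,\qquad 0\le\mathbf B\le(1+z)^{-1}\mathbf I.$$
We have $\operatorname{Tr}\mathbf B=n\widehat w(z)$ and $\operatorname{Tr}\mathbf B^2=n(\widehat w(z)+z\widehat w'(z))$. Hence (13) gives
$$\frac{\operatorname{Tr}(2\mathbf B-\mathbf B^2)}M=V_2+O_2(n^{-1}),\qquad \frac{\operatorname{Tr}\mathbf B^2}M-\Big(\frac{\operatorname{Tr}\mathbf B}M\Big)^2=V_3+O_2(n^{-1}).\tag{17}$$
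The $V_i$ are continuous and positive for $(a,b)\in(0,1)^2$ (see Appendix D), so $V_i\ge1/K$.

Expanding (2), and using $\operatorname{Tr}(\mathbf I_N-z\mathbf Q)=\operatorname{Tr}\mathbf B$, we obtain
$$\sqrt{ML}\,\big(I(\mathbf S)-\overline C(z)\big)=\sqrt\beta\,X+Z,\qquad X=X_1-\operatorname{Tr}(\mathbf{BC}),\tag{18}$$
where
$$\sqrt{ML}\,Z=2\sigma\operatorname{Re}\operatorname{Tr}(\mathbf W^H\mathbf{QHS})-\operatorname{Tr}\big((\mathbf I-z\mathbf Q)(\mathbf{WW}^H-L\mathbf I)\big).$$

### Step 1: The noise term

Condition on $\mathbf H$. Collect the real and imaginary parts of $\sqrt2\,\mathbf W$ in a standard Gaussian vector $\boldsymbol\xi$. Then
$$\sqrt{ML}\,Z=\mathbf u^T\boldsymbol\xi-\tfrac12(\boldsymbol\xi^T\mathbf D\boldsymbol\xi-\operatorname{Tr}\mathbf D).$$
Here $\mathbf D$ is real symmetric, and its nonzero eigenvalues are those of $\mathbf B$, each repeated $2L$ times. The vector $\mathbf u$ satisfies
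$$|\mathbf u|^2=2z\|\mathbf{QHS}\|_F^2=2L\operatorname{Tr}\big((\mathbf B-\mathbf B^2)(\mathbf I-\mathbf C)\big)\le ML/2.$$
Gaussian integration by parts gives $\mathbb E[Z\phi(Z)\mid\mathbf H]=\mathbb E[\tau_0\phi'(Z)\mid\mathbf H]$, with
$$\tau_0=\frac{(\mathbf u-\frac12\mathbf D\boldsymbol\xi)^T(\mathbf u-\mathbf D\boldsymbol\xi)}{ML}.$$
The conditional variance of $\tau_0$ is $(\frac94|\mathbf{Du}|^2+\frac12\operatorname{Tr}\mathbf D^4)/(ML)^2\le3/(ML)$. By (17) and Lemma 3, its conditional mean is
$$\frac{\operatorname{Tr}(2\mathbf B-\mathbf B^2)}M-\frac{2\operatorname{Tr}((\mathbf B-\mathbf B^2)\mathbf C)}M=V_2+O_2\Big(\frac{1+\sqrt\gamma}n\Big).$$
Apply (16) conditionally, with no remainder, and average over $\mathbf H$. Since $X$ is a function of $\mathbf H$,
$$d_{\rm TV}\big(\sqrt\beta X+Z,\ \sqrt\beta X+Z_0\big)\le K\frac{1+\sqrt\gamma}n,\tag{19}$$
where $Z_0\sim\mathcal N(0,V_2)$ is independent of $\mathbf H$.

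### Step 2: The log-determinant term

As a function of $\mathbf A$, $X$ has gradient $\mathbf G_z-z\mathbf G_z\mathbf{CG}_z$. Taking $f=\phi(X)$ in (14) gives $\mathbb E[(X_1-\rho)\phi(X)]=\mathbb E[\tau_1\phi'(X)]$, with
$$\tau_1=\frac1n\operatorname{Tr}\big(h(\mathbf A)\mathbf G_z\big)-\frac zn\operatorname{Tr}\big(h(\mathbf A)\mathbf G_z^2\mathbf C\big).$$
The second term is $O_2(\sqrt\gamma/n)$ by (15) and Lemma 3. By partial fractions, the first equals
$$\int_z^\infty\frac{(1+z)\widehat w(z)-(1+s)\widehat w(s)}{(s-z)\Delta(s)}\,\mathrm ds.$$
By (13), the derivative of $(1+s)e(s)$ is $O_2(1/(ns))$ for $s\ge z$. Replacing $\widehat w$ by $w$ therefore changes this integral, in $L^2$, by at most
$$\frac Kn\int_z^\infty\frac{\log(s/z)}{s(s-z)}\,\mathrm ds=O(n^{-1}).$$

To evaluate the resulting integral, substitute $s+\lambda_-=(\lambda_+-\lambda_-)\sinh^2\theta$, and let $\theta_0>0$ correspond to $z$. Then $\Delta(s)=\frac12(\lambda_+-\lambda_-)\sinh2\theta$ and $\mathrm ds=2\Delta(s)\,\mathrm d\theta$. By (5), the integral is
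$$\int_z^\infty\Big(\frac{\Delta(s)-\Delta(z)}{s-z}-1\Big)\frac{\mathrm ds}{2\Delta(s)}=\int_{\theta_0}^\infty\big(\coth(\theta+\theta_0)-1\big)\,\mathrm d\theta=\log\frac{e^{2\theta_0}}{2\sinh2\theta_0}=V_1.$$
We conclude that
$$\tau_1=V_1+O_2\big((1+\sqrt\gamma)/n\big).\tag{20}$$

### Step 3: The codeword term

Now regard $X=-\log\det(\mathbf I-\mathbf B)-M\overline C(z)-\operatorname{Tr}(\mathbf{BC})$ as a function of $\mathbf B$. Its gradient is $(\mathbf I-\mathbf B)^{-1}-\mathbf C$, and the first summand commutes with $\mathbf B$. Lemma 1, applied to $\mathbf B$ with $\mathbf T=\mathbf C$ and $f=\phi(X)$, gives
$$\mathbb E[-\operatorname{Tr}(\mathbf{BC})\phi(X)]=\mathbb E[\tau_2\phi'(X)],\qquad \tau_2=\frac1M\operatorname{Tr}\big(\mathbf B[\mathbf B,\mathbf C]\mathbf C\big).$$
This trace is unchanged when $\mathbf B$ is replaced by $\mathbf Y=\mathbf B-(\operatorname{Tr}\mathbf B/M)\mathbf I$, which is invariant, traceless, and of norm at most one. Hence
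$$M\tau_2=\gamma\operatorname{Tr}\mathbf Y^2+\operatorname{Tr}\big(\mathbf Y^2(\mathbf C^2-\gamma\mathbf I)\big)-\operatorname{Tr}(\mathbf{YCYC}).$$
The matrix $\mathbf C^2-\gamma\mathbf I$ is traceless, and its squared Frobenius norm is at most $\operatorname{Tr}\mathbf C^4\le M\gamma\|\mathbf C\|^2$. By Lemma 3, the last two terms are therefore $O_2(\sqrt\gamma\|\mathbf C\|)$. Using (17) for the first term, together with $\gamma\le\sqrt\gamma\|\mathbf C\|$, we get
$$\tau_2=\gamma V_3+O_2\big(\sqrt\gamma\,\|\mathbf C\|/n\big).\tag{21}$$

### Step 4: Approximation accuracy

Steps 2 and 3 use the same test function $\phi(X)$, so their identities add:
$$\mathbb E[(X-\rho)\phi(X)]=\mathbb E[(\tau_1+\tau_2)\phi'(X)].$$
Apply (16) with $v=V_1+\gamma V_3\ge(1+\gamma)/K$. By (15), (20), and (21),
$$d_{\rm TV}(X,\mathcal N(0,v))\le\frac Kn\Big(1+\frac{\sqrt\gamma\,\|\mathbf C\|}{1+\gamma}\Big).$$
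Scaling and adding the independent variable $Z_0$ do not increase total variation. Since $\beta v+V_2=\Xi$, (18) and (19) bound the left side of (9) by
$$\frac Kn\Big(1+\sqrt\gamma+\frac{\sqrt\gamma\,\|\mathbf C\|}{1+\gamma}\Big).$$
By (4), each of the last two summands is at most $\min\{\|\mathbf C\|,\sqrt M\}$. As $M$, $n$, and $L$ are comparable, (9) follows. ∎

## Appendix C: Proof of Theorem 3

Let $p(\mathbf R|\mathbf S,\mathbf H)$ be the channel density, and let $q(\mathbf R|\mathbf H)$ be the output density for independent $\mathcal{CN}(0,1)$ inputs. Then $ML\,I(\mathbf S)=\log(p/q)$. Put $t=\sqrt L$. As in [7], we combine the CLT with standard information-spectrum arguments [16], [17].

### Step 1: Lower bound

Consider a code with $G\ge e^{MLR}$ words. Where $\log(p/q)\le MLR-t$, we have $p\le Ge^{-t}q$. Summing over the disjoint decoding regions shows that this event and correct decoding occur together with probability at most $e^{-t}$. Hence
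$$\mathrm P_{\rm e}^{(L)}(R)\ge\inf_{\mathbf S'\text{ admissible}}\mathbb P\big(ML\,I(\mathbf S')\le MLR-t\big)-e^{-t}.$$
Write $\mathbf S'=c\mathbf S$ with $\mathbf S\in\mathcal S_=$ and $0\le c\le1$. In the notation of Appendix B,
$$I(\mathbf S)-I(c\mathbf S)=\frac{(1-c^2)\operatorname{Tr}(\mathbf{BSS}^H)+(1-c)\mathbf u^T\boldsymbol\xi}{ML}\ge(1-c)\Big(\frac{\operatorname{Tr}\mathbf B-\operatorname{Tr}(\mathbf{BC})}M+\frac{\mathbf u^T\boldsymbol\xi}{ML}\Big).$$
The last bracket is $w/b+O_2(L^{-1/2})$ by (4), (13), Lemma 3, and $|\mathbf u|^2\le ML/2$. Chebyshev's inequality gives $I(\mathbf S')\le I(\mathbf S)$ outside an event of probability $O(1/L)$. Theorem 2 and $\Xi\ge\Xi_-$ now give the lower bound.

### Step 2: Upper bound

Let $\widetilde{\mathbf S}\in\mathbb C^{M\times L}$ have independent $\mathcal{CN}(0,1)$ entries. Draw $\lceil e^{MLR}\rceil$ independent codewords distributed as $\mathbf S=\sqrt{ML}\,\widetilde{\mathbf S}/\|\widetilde{\mathbf S}\|_F$. Let $\bar p(\mathbf R|\mathbf H)$ be the output density for this input law, and put $\Lambda=\log(\bar p/q)$.

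Decode to the unique word with $\log(p/\bar p)>MLR+t$. A word that was not sent passes this test with probability at most $e^{-MLR-t}$, by Markov's inequality. Therefore
$$\mathrm P_{\rm e}^{(L)}(R)\le\mathbb P\big(ML\,I(\mathbf S)\le MLR+2t\big)+\mathbb P(\Lambda>t)+e^{-t}.$$
Joint convexity of relative entropy and $\|\mathbf H\|\le1$ give
$$z\,\mathbb E\Lambda\le\mathbb E\|\mathbf S-\widetilde{\mathbf S}\|_F^2\le\frac{\operatorname{Var}\|\widetilde{\mathbf S}\|_F^2}{ML}=1.$$
Since $\max\{\Lambda,0\}\le\Lambda+e^{-\Lambda}$ and $\mathbb Ee^{-\Lambda}=1$, we obtain $\mathbb P(\Lambda>t)\le(1+1/z)/t$.

It remains to locate
$$\gamma=M\operatorname{Tr}\big((\widetilde{\mathbf S}\widetilde{\mathbf S}^H)^2\big)/\|\widetilde{\mathbf S}\|_F^4-1.$$
By Wick's formula, the trace has mean $ML(M+L)$ and variance $O(L^4)$. The mean and variance of $\|\widetilde{\mathbf S}\|_F^2$ both equal $ML$. Thus, outside an event of probability $O(1/L)$, we have $\gamma=1/\beta+O(L^{-1/2})$ and $\Xi=\Xi_++O(L^{-1/2})$. The function $\Phi(r/\sqrt\Xi)$ is Lipschitz in $\Xi\ge\Xi_-$, uniformly in $r$. Applying Theorem 2 conditionally on $\mathbf S$ proves the upper bound. ∎

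## Appendix D: Closed Forms of the Constants

### A. Positivity

We have $V_1>0$ because $\lambda_+>\lambda_-$. Differentiating $F_z(w)=0$ gives $zw'=-(a-w)(b-w)/\Delta<0$, so $V_2>0$.

Setting $x=0$ in (6) gives $w\Delta=ab-(1+z)w^2$. Eliminating $z$ by $F_z(w)=0$, we find
$$w\Delta=b(a-w)+\frac{(1-a)w(b-w)}{1-w}.\tag{22}$$
The same identity holds with $a$ and $b$ exchanged. Consequently,
$$V_3=\frac{b-w}{b^2\Delta}\big(w\Delta-b(a-w)\big)=\frac{(1-a)\,w\,(b-w)^2}{b^2(1-w)\Delta}>0.\tag{23}$$

### B. Agreement with the Earlier Expressions

In this subsection let $p=\min\{a,b\}$ and $q=\max\{a,b\}$. In both cases, the parameter of [1] is
$$\delta=\frac{p-q+(2p-1)z+\Delta}{2(1-p)z(1+z)}=\frac{p-w}{(1-p)z}.$$
Put $\eta=1+z\delta$, $\alpha=1+(1+z)\delta$, and $\Theta=1+z+(1-q)z\alpha^2/(q\eta^2)$. The formulas of [1, Theorems 1 and 2] then read
$$b\overline C=q\log\alpha+(1-q)\log\eta-p\log\frac{(1-p)z\delta}p+\log(1-p),\qquad bV_2=p+(1-p)z^2\delta',$$
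$$V_3=\frac\delta{\alpha^2\Theta}\quad(N\le M),\qquad V_3=\frac{a(1-a)z\delta^3}{b^2\alpha^2\eta}\Big(1-\frac1{\eta\Theta}\Big)\quad(N>M).$$
From $F_z(w)=0$, and from (6) at $x=q$, we get
$$\eta=\frac{1-w}{1-p},\qquad \alpha=\frac{q\eta}{q-w},\qquad \frac\delta\alpha=\frac wq,\qquad \Theta=\frac\Delta{q-w}.$$
Substitution gives (7), the value of $V_2$ in (8), and (23) for $N\le M$. For $N>M$, the prefactor of $V_3$ is $(1-a)w^2(b-w)/(ab^2(1-w))$. The bracket equals $a(b-w)/(w\Delta)$, by (22) with $a$ and $b$ exchanged. Their product is again (23).
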